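# SIS Epidemics under Replicator Protection Dynamics: A Short Stability Proof via the Nash Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satapathi, Dhar, Hota and Srivastava classified the equilibria of an SIS epidemic coupled with replicator dynamics for the adoption of protection. In their model, protection is costly and partially effective, and infected individuals prefer to use it. Their proof linearizes the dynamics at each of five equilibria. We give a proof that computes no Jacobian. The epidemic equation is itself a replicator equation, and one algebraic identity shows that, on the state space $[0,1]^3$, every equilibrium satisfying the Nash condition is asymptotically stable. All other equilibria are unstable. The same argument settles the threshold parameter values, gives convergence from every interior initial state, and applies at every relative speed of disease and behavior.

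## I. Introduction

The course of an epidemic depends on how many people protect themselves, and their willingness to do so depends on the course of the epidemic. When recovery gives no immunity, as in the susceptible-infected-susceptible (SIS) model, this feedback can persist indefinitely. A basic question is which level of infection and protection it selects.

Satapathi et al. [1] answered the local form of this question for a population whose susceptible and infected members revise their decisions by replicator dynamics. Their main result, [1, Proposition 1], lists five equilibria and determines when each exists and when it is stable. The proof evaluates and analyzes five Jacobian matrices. The extended version [2] also uses Jacobians. Its Remark 1 adds an index-theoretic argument for global attractivity, restricted to an invariant plane and to parameters for which that plane has no interior equilibrium.

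Several related models have been studied. A networked version is analyzed under timescale separation in [3], and logit learning is treated by linearization in [4]. With different payoffs, an SIS epidemic coupled with imitation can converge to a limit cycle [5]. Lyapunov methods are applied in [6] to an SIRS epidemic in which a planner designs the incentives.

In this paper, we derive the classification of [1] from a single criterion. After the SIS equation is written in replicator form, an equilibrium is stable exactly when it satisfies the Nash condition, which is a check of signs. The reason is that the effect of behavior on infection cancels the effect of infection on behavior in the derivative of a weighted relative entropy. This one computation replaces the five linearizations. It also covers the thresholds at which the Jacobians are singular, and it gives convergence from all interior states of the three-dimensional system. Apart from existence and uniqueness of solutions, the proof uses only LaSalle's invariance principle.

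The tools are classical. That stable rest points of replicator dynamics are Nash equilibria is part of the folk theorem of evolutionary game theory [7]. Relative entropy is the standard Lyapunov function for these dynamics [7], notably in the stable games of Hofbauer and Sandholm [8], whose defining inequality is the model for our estimate. Related logarithmic functions go back to Volterra and are common in ecology [9] and epidemiology [10]. Our contribution is to put the model of [1] in a form, and to find weights, for which these tools apply to all its equilibria at once.

## II. The Coupled Model in Replicator Form

We recall the model of [1]. Let $y$ be the infected proportion of the population. Let $z_S$ and $z_I$ be the unprotected fractions among susceptible and infected individuals. The parameters, with the assumptions used throughout, are:

- the recovery rate $\gamma>0$;
- the transmission rates $\beta_u>\beta_p\ge0$ of unprotected and protected infected individuals;
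- the factor $\alpha\in(0,1)$ by which protection scales the risk of a susceptible individual;
- the cost of protection $c_P>0$ and the loss from infection $L>0$ for a susceptible individual;
- the extra cost $\delta:=c_{\mathtt{IU}}-c_{\mathtt{IP}}>0$ that an infected individual pays for being unprotected.

With the abbreviations
$$a:=\alpha+(1-\alpha)z_S,\qquad b:=\beta_p+(\beta_u-\beta_p)z_I,$$
the state $\xi=(\xi_1,\xi_2,\xi_3):=(y,z_S,z_I)\in[0,1]^3$ evolves by
$$\dot y=\big[(1-y)ab-\gamma\big]y,\tag{1}$$
$$\dot z_S=z_S(1-z_S)\big[c_P-L(1-\alpha)by\big],\tag{2}$$
$$\dot z_I=-\delta z_I(1-z_I).\tag{3}$$

**Lemma 1 (Replicator form).** *Trajectories starting in $[0,1]^3$ remain there and have $y(t)<1$ for $t>0$. For $y<1$, equations (1)–(3) read*
$$\dot\xi_i=\xi_i(1-\xi_i)\,g_i(\xi),\qquad i=1,2,3,\tag{4}$$
*where*
$$g_1:=ab-\frac{\gamma}{1-y},\qquad g_2:=c_P-L(1-\alpha)by,\qquad g_3:=-\delta.\tag{5}$$

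*Proof.* On the face $y=1$ we have $\dot y=-\gamma<0$. The other five faces lie in invariant planes, which cannot be crossed because solutions are unique. Factoring $1-y$ out of (1) gives (4). ∎

## III. Equilibria and Their Stability

### A. The Nash Condition

By Lemma 1, a state $\xi^*$ is an equilibrium exactly when $y^*<1$ and $g_i(\xi^*)=0$ for each $i$ with $0<\xi_i^*<1$. We say that an equilibrium satisfies the *Nash condition* if, for each $i$,
$$g_i(\xi^*)\le0\ \text{ when }\xi_i^*=0,\qquad g_i(\xi^*)\ge0\ \text{ when }\xi_i^*=1.\tag{6}$$
Equivalently, $(\xi_i-\xi_i^*)\,g_i(\xi^*)\le0$ for all $i$ and all $\xi\in[0,1]^3$. For $i=2,3$, this says that no unused action pays better than the one in use. For $i=1$, it says that an absent disease cannot invade.

### B. Classification

For $\beta_p>0$, we use the notation of [1]:
$$y_u^*:=1-\frac{\gamma}{\beta_p},\qquad y_p^*:=1-\frac{\gamma}{\alpha\beta_p},\qquad y_{\rm int}^*:=\frac{c_P}{L(1-\alpha)\beta_p},$$
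$$z_{S,\rm int}^*:=\frac1{1-\alpha}\left[\frac{\gamma}{\beta_p(1-y_{\rm int}^*)}-\alpha\right].$$
Table I lists five points. To avoid counting a point twice, $\mathbf{E2}$ and $\mathbf{E4}$ are said to exist only if they have $y>0$, and $\mathbf{E3}$ only if it has $0<z_S<1$. None of these three exists when $\beta_p=0$.

**Table I.** Equilibria with $z_I=0$.

| Equilibrium | Exists if and only if | When it exists, stable if and only if |
|---|---|---|
| $\mathbf{E0}=(0,0,0)$ | always | never |
| $\mathbf{E1}=(0,1,0)$ | always | $\beta_p\le\gamma$ |
| $\mathbf{E2}=(y_u^*,1,0)$ | $\gamma<\beta_p$ | $y_u^*\le y_{\rm int}^*$ |
| $\mathbf{E3}=(y_{\rm int}^*,z_{S,\rm int}^*,0)$ | $y_p^*<y_{\rm int}^*<y_u^*$ | always |
| $\mathbf{E4}=(y_p^*,0,0)$ | $\gamma<\alpha\beta_p$ | $y_{\rm int}^*\le y_p^*$ |

**Proposition 1 (Classification of equilibria).** *Consider (1)–(3) on $[0,1]^3$.*

*(i) The equilibria with $z_I=0$ are those of Table I. The last column of the table is equivalent to the Nash condition.*

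*(ii) An equilibrium that violates the Nash condition is unstable.*

*(iii) An equilibrium that satisfies the Nash condition is asymptotically stable. It attracts every trajectory with $y(0)>0$, $0<z_S(0)<1$ and $z_I(0)<1$.*

The Appendix contains the proof. Equilibria with $z_I=1$ violate (6), since $g_3<0$. Because $y_p^*<y_u^*$ and $y_{\rm int}^*>0$, the table then shows that exactly one equilibrium is stable for each choice of parameters.

**Remark 1 (Threshold values).** The statement in [1] has strict inequalities in the last column and declares all other cases unstable. It therefore agrees with Table I except at the three equalities, where linearization is inconclusive. There the answer depends on the state space. On $[0,1]^3$, the equilibrium is asymptotically stable by Proposition 1. If (1)–(3) are considered on all of $\mathbb R^3$, so that fractions may be negative or exceed one, the wording of [1] holds literally: the threshold equilibria are unstable, and the other stable entries of Table I are locally exponentially stable. The Appendix verifies this supplement as well. Proposition 1 does not depend on it.

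## IV. Consequences under Timescale Separation

### A. Arbitrary Relative Speeds

Replace $\dot z_S$ and $\dot z_I$ in (2)–(3) by $\epsilon\dot z_S$ and $\epsilon\dot z_I$, where $\epsilon>0$. Up to a rescaling of time, this includes both slow-fast systems of [1]. Proposition 1 holds for every such $\epsilon$. Indeed, the equilibria and the signs in (6) are unchanged, and multiplying the weights $w_2,w_3$ in (10) below by $\epsilon$ gives the same derivative (11).

### B. Instantaneous Behavioral Response

For $\beta_p>0$, the reduced model used in [1] for $\epsilon\to0$ is
$$\dot y=\big[(1-y)a\beta_p-\gamma\big]y,\qquad z_S=\begin{cases}1,&y<y_{\rm int}^*,\\0,&y>y_{\rm int}^*.\end{cases}\tag{7}$$
Following [2], we allow any $z_S\in[0,1]$ at $y=y_{\rm int}^*$. A solution is an absolutely continuous function with values in $[0,1]$ that satisfies (7) almost everywhere. The estimate behind Proposition 1 treats the four cases of [1, Proposition 2] together.

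**Proposition 2 (Convergence of the reduced model).** *Let $\beta_p>0$, and let $y^*$ be the infected proportion at the stable equilibrium of Table I. Every solution of (7) with $y(0)>0$ converges monotonically to $y^*$.*

This is also proved in the Appendix.

## V. Conclusions

In the model of [1], the epidemic and the two behavioral equations share the replicator form, and stability on $[0,1]^3$ is equivalent to the Nash condition. One relative entropy estimate proves stability in all parameter regimes. It also shows that trajectories from interior states converge at every fixed ratio of timescales, so their oscillations, seen numerically in [1], always die out.

## Appendix

We use LaSalle's principle [11] in the following form. Suppose that a forward trajectory stays in a compact set $K$, that $V$ is $C^1$ near $K$, and that $\dot V\le0$ on $K$. Then the trajectory approaches the largest invariant subset of $K\cap\{\dot V=0\}$.

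**Proof of Proposition 1.**

*(i)* Let $z_I=0$. If $z_S\in\{0,1\}$, then $\dot z_S=0$, and $\dot y=0$ means $y=0$ or $(1-y)a\beta_p=\gamma$. This gives $\mathbf{E0}$, $\mathbf{E1}$, $\mathbf{E2}$ and $\mathbf{E4}$ with their existence conditions.

If $0<z_S<1$, then $g_2=0$ requires $\beta_p>0$ and $y=y_{\rm int}^*>0$. Hence $\dot y=0$ means $y_{\rm int}^*=1-\gamma/(a\beta_p)$. The right side increases strictly from $y_p^*$ to $y_u^*$ as $z_S$ goes from $0$ to $1$. This gives $\mathbf{E3}$ with its existence condition.

For the last column, note that $g_3<0$ everywhere. At $\mathbf{E0}$ and $\mathbf{E1}$ we have $g_2=c_P>0$, and at $\mathbf{E1}$ we have $g_1=\beta_p-\gamma$. At the other three points, $g_1=0$ and $g_2$ has the sign of $y_{\rm int}^*-y$. Substituting in (6) gives the column.

*(ii)* Suppose that (6) fails for the index $i$, and put $d:=|\xi_i-\xi_i^*|$. By (4) and continuity, there are $\kappa>0$ and a neighborhood of $\xi^*$ in $[0,1]^3$ on which
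$$\dot d=d(1-d)|g_i|\ge\kappa d.$$
Every trajectory starting there with $d>0$ leaves this neighborhood.

*(iii)* Let $\xi^*$ satisfy (6), and let stars denote values at $\xi^*$. Then $z_I^*=0$ and $b^*=\beta_p$. Since $(1-\alpha)(z_S-z_S^*)=a-a^*$, we have for $y<1$
$$\begin{aligned}
&(y-y^*)(g_1-g_1^*)+\tfrac1L(z_S-z_S^*)(g_2-g_2^*)+\frac{\gamma(y-y^*)^2}{(1-y)(1-y^*)}\\
&\qquad=(y-y^*)(ab-a^*\beta_p)-(a-a^*)(by-\beta_py^*)\\
&\qquad=(b-\beta_p)(a^*y-ay^*).
\end{aligned}\tag{8}$$
The last expression is at most $\beta_uz_I$, because $0\le b-\beta_p\le\beta_uz_I$ and $a^*y-ay^*\le1$. Moreover, $(\xi_i-\xi_i^*)g_i^*\le0$ by (6). Therefore
$$(y-y^*)g_1+\tfrac1L(z_S-z_S^*)g_2\le\beta_uz_I-\frac{\gamma(y-y^*)^2}{1-y}.\tag{9}$$

Define the weighted relative entropy
$$V(\xi):=\sum_{i=1}^3w_i\int_{\xi_i^*}^{\xi_i}\frac{s-\xi_i^*}{s(1-s)}\,ds,\qquad (w_1,w_2,w_3):=\Big(1,\frac1L,\frac{2\beta_u}{\delta}\Big).\tag{10}$$
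The $i$th integral is smooth on $(0,1)\cup\{\xi_i^*\}$ and positive there except at $\xi_i^*$. It tends to $+\infty$ at any endpoint of $[0,1]$ other than $\xi_i^*$. So the sets $\{V\le c\}$, $c>0$, are compact neighborhoods of $\xi^*$ in $[0,1]^3$, lie in $\{y<1\}$, and shrink to $\xi^*$ as $c\to0$. On these sets, (4) and (9) give
$$\dot V=(y-y^*)g_1+\tfrac1L(z_S-z_S^*)g_2-2\beta_uz_I\le-\gamma(y-y^*)^2-\beta_uz_I.\tag{11}$$
Hence they are forward invariant, and $\xi^*$ is Lyapunov stable.

Along a trajectory with $\dot V\equiv0$, (11) forces $y\equiv y^*$ and $z_I\equiv0$. If $y^*>0$, then $\dot y=0$ gives $a\beta_p=\gamma/(1-y^*)=a^*\beta_p$. If $y^*=0$, then $0=\dot V=(z_S-z_S^*)c_P/L$. In both cases $z_S\equiv z_S^*$. By LaSalle's principle, every trajectory that reaches $\{V<\infty\}$ converges to $\xi^*$. This includes all trajectories starting near $\xi^*$ and, by Lemma 1, all those specified in (iii). ∎

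**Proof of Proposition 2.** The rule for $z_S$ in (7) gives $(z_S-z_S^*)g_2\ge0$. Drop this term from (9), set $z_I=0$, and multiply by $y(1-y)$. For almost every $t$, we obtain
$$(y-y^*)\dot y\le-\gamma y(y-y^*)^2.$$
This also holds at $y=1$, where $\dot y=-\gamma$. Thus $|y-y^*|$ is nonincreasing, and $y$ tends monotonically to a limit $\ell$ between $y(0)$ and $y^*$. Integrating the inequality shows that $\ell(\ell-y^*)^2=0$. Since $y(0)>0$, the value $\ell=0$ is possible only if $y^*=0$. Hence $\ell=y^*$. ∎

**Verification of Remark 1.** Consider (1)–(3) on $\mathbb R^3$. Instability in $[0,1]^3$ implies instability in $\mathbb R^3$, so we may assume that $\xi^*$ satisfies (6).

Away from the thresholds, the inequalities in (6) are strict. By (4), the Jacobian row of each coordinate with $\xi_i^*\in\{0,1\}$ vanishes except for its diagonal entry $-|g_i^*|<0$. Deleting these rows and the corresponding columns leaves nothing, a negative scalar, or a matrix with sign pattern $\left[\begin{smallmatrix}-&+\\-&0\end{smallmatrix}\right]$. All eigenvalues therefore have negative real part, and $\xi^*$ is locally exponentially stable.

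At the threshold $\beta_p=\gamma$, we have $\dot y=-\gamma y^2$ on the invariant line $z_S=1$, $z_I=0$. Trajectories on this line with $y(0)<0$ escape from $\mathbf{E1}$.

At the thresholds for $\mathbf{E2}$ and $\mathbf{E4}$, we have $y^*>0$ and $g_1^*=g_2^*=0$. The $z_S$-term of $V$ is $-L^{-1}\ln z_S$ or $-L^{-1}\ln(1-z_S)$, respectively. So $V$ extends smoothly to a small closed disc around $\xi^*$ in the invariant plane $z_I=0$, and it takes negative values arbitrarily near $\xi^*$. On this disc, (8) gives
$$\dot V=-\frac{\gamma(y-y^*)^2}{(1-y)(1-y^*)}.$$
A trajectory that remains in the disc converges to $\xi^*$, by the last paragraph of the proof of Proposition 1. This is impossible if it starts with $V<0=V(\xi^*)$. Hence $\xi^*$ is unstable in $\mathbb R^3$. ∎
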